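# Nearly feasible is not accurate: a precision barrier for the sparsest cut semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms built on the Arora–Rao–Vazirani semidefinite program for uniform SPARSEST CUT enforce its triangle inequalities only approximately. We show that, to approximate the value of this program, the tolerance must be exponentially small in a power of $1/\epsilon$. For every small $\epsilon$ we construct a weighted graph, with $n=2^{\Theta(\epsilon^{-2/5})}$ vertices and $O(n/\epsilon^2)$ edges, on which a relative error of $2^{-\Omega(\epsilon^{-1/5})}$ in the triangle and path inequalities lowers the optimum by a factor $1-\epsilon$. On the same graph, every dual solution of value above $1-\epsilon$ times the optimum uses $n\cdot 2^{\Omega(\sqrt{\log n})}$ triangle inequalities. Hence no algorithm can write down such a certificate in nearly linear time with polynomial dependence on $1/\epsilon$. In contrast, if each violation is measured against the short side of its triangle, then a tolerance of order $\epsilon/\log n$ suffices on connected graphs with polynomially bounded weights.

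## 1 Introduction

The $O(\sqrt{\log n})$-approximation for uniform SPARSEST CUT of Arora, Rao and Vazirani [3] rounds a semidefinite program, which we call the ARV SDP. It assigns a vector to every vertex and requires the squared distances to obey all triangle inequalities. These $\Theta(n^3)$ constraints make the program expensive, and three lines of work bear on solving it faster.

The first uses multiplicative weights and flows [2, 15, 10]. These algorithms find a good cut quickly, but they produce neither a feasible near-optimal solution of the SDP nor an accurate estimate of its value.

The second gives width-independent solvers for packing and covering SDPs [9, 13, 1]. For those programs, a solution that misses each constraint by a factor $1+\delta$ can simply be rescaled. Peng, Tangwongsan and Zhang [13] note that SPARSEST CUT needs constraints outside their class, and suggest extending the method.

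The third is due to Iyengar, Phillips and Stein [8], who ask for exact feasibility together with relative error $\epsilon$. They write the ARV SDP as a covering program with a trace bound and repair an approximate solution by mixing it with a strictly feasible point. That point has margin about $1/n$, and the reciprocal of the margin enters the running time.

This raises a basic question. *If the triangle inequalities hold up to a factor $1+\delta$, where $\delta=\mathrm{poly}(\epsilon/\log n)$, is there a feasible solution that is worse by only a factor $1+\epsilon$?* A positive answer would reduce the ARV SDP to a problem that tolerates random projections and approximate shortest paths, as packing and covering problems do.

The closest earlier result is due to Lee and Moharrami [11]. They construct metrics whose square roots embed in Hilbert space with a fixed constant distortion, but which need unbounded distortion to become metrics of negative type. This separates the SDP with general demands from its relaxation by a constant factor. It does not address vanishing $\delta$, which is the regime that matters to a solver.

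### 1.1 New results

We answer the question negatively, for uniform demands on weighted graphs. Table 1 summarizes the gaps.

| Source | Demands | Tolerance $\delta$ | Optimum / relaxed optimum |
|---|---|---|---|
| [11] | general | a fixed constant | unbounded |
| This paper | uniform | $(\log n)^{-a}$, any fixed $a\ge1$ | $1+\Omega(a^{-5})$ |
| This paper | uniform | $2^{-\Omega(\sqrt{\log n})}$ | $1+\Omega((\log n)^{-5/2})$ |

**Table 1.** The effect of relaxing the triangle inequalities by a factor $1+\delta$. Each row holds for infinitely many $n$.

The second row shows that, for small $\epsilon$, no tolerance depending on $\epsilon$ alone is enough. The third rules out $\delta=\mathrm{poly}(\epsilon/\log n)$. For the graphs of the third row we also prove a superlinear lower bound on the size of accurate dual solutions.

These results are unconditional, but their scope is limited. The gaps are close to $1$, so they concern accurate solution of the SDP and do not affect the cut algorithms above. They also do not bound the running time of algorithms that use higher precision or implicit certificates.

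The proof rests on three ideas.

- Exact triangle inequalities bound the inner product of a very short edge vector with a very long vector by the *squared* length of the short one. Relaxed inequalities give almost no information about such pairs.
- We route flows so that a noticeable part of their length lies on short *switch edges*. The direction in which a flow crosses a switch edge correlates with a high-degree parity of its label. By Parseval's identity, a feasible solution cannot align the switch edges with all the flows at once.
- A three-dimensional gadget realizes the alignment exactly at short range. At long range we omit it, which causes only a tiny relative error.

Several ingredients are borrowed. Lines in high-dimensional grids are a standard source of many crossing shortest paths [6]. The Parseval step is a form of the discrepancy bound for factorization norms [12]. The gadget is inspired by periodic metrics [5], and we pass to uniform demands using the Fourier proof of Enflo's inequality [7].

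## 2 Preliminaries

Let $\mathcal G$ be a connected graph on $n$ vertices with positive edge weights $w_{ij}$ and Laplacian $\mathbf L$. Let $\mathbf K_{ij}$ be the Laplacian of the single edge $ij$. Put $\mathbf K=\sum_{i<j}\mathbf K_{ij}$ and $\mathbf T_{ijl}=\mathbf K_{ij}+\mathbf K_{jl}-\mathbf K_{il}$. The ARV SDP is

$$\nu^*=\min\{\langle \mathbf L,\mathbf X\rangle:\ \langle \mathbf K,\mathbf X\rangle=1,\ \ \langle \mathbf T_{ijl},\mathbf X\rangle\ge0\ \ \forall i,j,l,\ \ \mathbf X\succeq \mathbf 0\}.\tag{1}$$

Call $d$ *Hilbertian* if $d(i,j)=\|v_i-v_j\|^2$ for some vectors $v_i$. We allow a metric to vanish on distinct points. Then $\nu^*$ is the minimum of

$$\mathrm{val}(d)=\frac{\sum_{ij} w_{ij}\,d(i,j)}{\sum_{i<j}d(i,j)}$$

over nonzero Hilbertian metrics, which are also called metrics of negative type.

We use two known results.

- If $d$ is Hilbertian and $0<\gamma\le1$, then $d^\gamma$ is Hilbertian [14].
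- For $0<\gamma<1$, every weighted graph has a reweighted subgraph with $O(n/\gamma^2)$ edges whose Laplacian satisfies $\mathbf L\preceq \mathbf L'\preceq(1+\gamma)\mathbf L$ [4].

All constants in asymptotic notation are absolute, and $[M]=\{1,\dots,M\}$.

## 3 Approximate feasibility

We consider two relaxations of (1).

(a) $\nu_\delta$ is the infimum of $\mathrm{val}(d)$ over nonzero Hilbertian $d$ such that $\rho\le d\le(1+\delta)\rho$ for some metric $\rho$. Such a $d$ satisfies $d(i_0,i_t)\le(1+\delta)\sum_j d(i_{j-1},i_j)$ for paths of every length.

(b) For a set $\mathcal P$ of vertex pairs, $\nu_{\mathcal P}$ is the infimum of $\mathrm{val}(d)$ over nonzero Hilbertian $d$ that agree on $\mathcal P$ with some metric.

**Theorem 1.** *There are constants $c,C>0$ with the following property. Let $k$ be odd, let $m\ge4k$, and suppose that $B=\binom mk\ge Ck^{28}$. Then there is a connected weighted graph with $n$ vertices and $O(k^{10}n)$ edges, where $\log n=\Theta(m\log B)$, such that:*

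(i) *$\nu_\delta\le(1-ck^{-5})\,\nu^*$ for $\delta=Ck^2B^{-1/4}$.*

(ii) *If $m=4k$ and $k\ge C$, then $\nu_{\mathcal P}\le(1-ck^{-5})\,\nu^*$ for every set $\mathcal P$ of at most $2^{k/8}n$ pairs.*

Section 4 contains the proof. We first give its consequences.

### 3.1 Dependence on $\epsilon$

**Corollary 1.** *For every sufficiently small $\epsilon>0$ there is a weighted graph with $\log n=\Theta(\epsilon^{-2/5})$ and $O(n/\epsilon^2)$ edges such that $\nu_\delta\le(1-\epsilon)\nu^*$ for some $\delta=2^{-\Omega(\epsilon^{-1/5})}$.*

*Proof.* Take the largest odd $k$ with $ck^{-5}\ge\epsilon$, and take $m=4k$. Then $4^k\le B\le16^k$. □

**Corollary 2.** *For every fixed $a\ge1$ there are arbitrarily large weighted graphs with $\nu_\delta\le(1-\Omega(a^{-5}))\nu^*$ for $\delta=(\log n)^{-a}$.*

*Proof.* Fix the least odd $k>4a$ and let $m\to\infty$. Then $B\ge(m/k)^k$ and $\log n=O(km\log m)$. □

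Corollary 2 has a geometric form. There is an absolute $\epsilon_0>0$ such that, for every $\delta>0$, some finite metric is within distortion $1+\delta$ of a squared Euclidean distance, yet is not within distortion $1+\epsilon_0$ of any metric of negative type. This follows because distortion $\Delta$ changes $\mathrm{val}$ by a factor of at most $\Delta$.

### 3.2 Dual solutions

A dual solution of (1) of value $\nu$ is a matrix $\mathbf F=\sum f_{ijl}\mathbf T_{ijl}$, with $f\ge0$, such that $\mathbf L-\nu \mathbf K-\mathbf F\succeq\mathbf 0$.

**Corollary 3.** *On the graphs of Corollary 1, every dual solution of value greater than $(1-\epsilon)\nu^*$ has at least $n\cdot2^{\Omega(\epsilon^{-1/5})}=n\cdot2^{\Omega(\sqrt{\log n})}$ nonzero entries, both in $\mathbf F$ and in $f$. Hence no algorithm lists such a solution, for all weighted graphs with $E$ edges, in time $E\cdot\mathrm{poly}(\log n,1/\epsilon)$.*

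*Proof.* Write $\mathbf F=\sum_{ij\in\mathcal P}g_{ij}\mathbf K_{ij}$, where $\mathcal P$ is the off-diagonal support of $\mathbf F$. Let $d$ be Hilbertian with Gram matrix $\mathbf X$, and suppose that $d$ agrees on $\mathcal P$ with a metric $\rho$. Then

$$\langle \mathbf F,\mathbf X\rangle=\sum g_{ij}\rho(i,j)=\sum f_{ijl}\big(\rho(i,j)+\rho(j,l)-\rho(i,l)\big)\ge0.$$

Thus $\nu\le\nu_{\mathcal P}$, and Theorem 1(ii) gives $|\mathcal P|>2^{k/8}n$. Each triangle contributes at most three pairs to $\mathcal P$. Finally, $\log n$ and $E/n$ are polynomial in $1/\epsilon$ on these graphs. □

### 3.3 A tolerance that can be rounded

The obstruction disappears if errors are measured against the short side of each triangle. The repair is the classical device of taking a power.

**Lemma 1.** *Let $d\ge0$ be symmetric with zero diagonal, and suppose that*

$$d(i,l)\le d(j,l)+(1+\zeta)\,d(i,j)\qquad\text{for all }i,j,l.\tag{2}$$

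*Put $\gamma=1/(1+\zeta)$. Then $d^\gamma$ is a metric. If $d$ is also Hilbertian and nonzero, then $d^\gamma$ is a Hilbertian metric and $\mathrm{val}(d^\gamma)\le(n^2W)^\zeta\,\mathrm{val}(d)$. Here $W$ is the total edge weight divided by the least edge weight.*

*Proof.* Let $x\le y$ be the numbers $d(i,j)$ and $d(j,l)$. Then $d(i,l)\le y+x/\gamma$. The case $y=0$ is trivial. Otherwise concavity gives $(y+x/\gamma)^\gamma\le y^\gamma+y^{\gamma-1}x\le y^\gamma+x^\gamma$.

For the second claim, scale so that $\max d=1$ and $\min w=1$. Then $d^\gamma\ge d$. Since $\sqrt d$ is a metric and $\mathcal G$ is connected, $\sum wd\ge n^{-2}$. Hölder's inequality now gives

$$\sum wd^\gamma\le W^{1-\gamma}\Big(\sum wd\Big)^\gamma\le(n^2W)^{\zeta}\sum wd.\qquad\square$$

So for $\epsilon\le1$, enforcing (2) with $\zeta=\epsilon/(2\ln(n^2W))$ gives exact feasibility at a loss of at most $1+\epsilon$. No strictly feasible point is needed.

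## 4 Constructing the gap instances

The proof of Theorem 1 has the following steps.

- Sections 4.1 and 4.2 describe the gadget and the graph.
- Section 4.3 bounds the value of every feasible solution from below.
- Section 4.4 defines a metric $\rho$ whose value is smaller than that bound.
- Section 4.5 approximates $\rho$ by a Hilbertian distance, which gives (i).
- Section 4.6 makes the approximation agree with a metric on a sparse set of pairs, which gives (ii).

### 4.1 The local gadget

Put $\chi(s)=s_1s_2s_3$ for $s\in\{\pm1\}^3$, and $\chi(s)=0$ for every other $s\in[-1,1]^3$.

**Lemma 2.** *There are constants $\eta_0\in(0,1/10]$ and $C_0$ with the following property. Let $0<\eta\le\eta_0$, let $M\ge1$ be an integer, and put $r=1/(4M)$. There is a metric $\lambda$ on $[M]^3\times\{-\eta,0,\eta\}$ such that, for $p=(A,a)$, $q=(A',a')$, $z=A'-A$ and $\sigma=a'-a$:*

(a) *$\frac32\|z\|\le\lambda(p,q)\le4M$, and $\lambda(p,q)\ge|\langle s,z\rangle+\chi(s)\sigma|$ for all $s\in\{\pm1\}^3$.*

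(b) *$\lambda(p,q)\le|\sigma|+C_0\eta^2$ if $z=0$, and $\lambda(p,q)\le3+\chi(z)\sigma+C_0\eta^2$ if $z\in\{\pm1\}^3$.*

(c) *The matrix with entries $3-r^2\langle A,A'\rangle-r\lambda(p,q)$ is positive semidefinite.*

The proof is in Appendix A.

### 4.2 The graph

Set

$$M=\lfloor\sqrt B\rfloor,\quad P=2^kB,\quad T=PM,\quad S=4kT,\quad R=8kS,\quad D=3m,\quad r=\frac1{4M}.$$

Note that $B\ge4^k$. For independent uniform signs $\xi_1,\dots,\xi_k$, let

$$\alpha=\mathbb E\Big|\sum_j\xi_j\Big|\le\sqrt k,\qquad \kappa=\Big|\mathbb E\Big[\mathrm{sgn}\Big(\sum_j\xi_j\Big)\prod_j\xi_j\Big]\Big|^3.$$

Averaging over $\xi_k$ first gives $\kappa^{1/3}=\Pr[\xi_1+\dots+\xi_{k-1}=0]\ge1/(2\sqrt k)$. We apply Lemma 2 with $\eta=c_0\kappa$, where $c_0=\min\{\eta_0,1/(4C_0)\}$.

**Hyperplanes.** Split $[D]$ into three blocks of size $m$. Let $\mathcal U$ consist of the $3P$ vectors in $\{0,\pm1\}^D$ that have exactly $k$ nonzero entries, all in one block. Given offsets $c_u\in\mathbb Z_P$, define

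$$H=\{(u,c):u\in\mathcal U,\ -R\le c<R,\ c\equiv c_u \!\!\pmod P\}.$$

We identify $(u,c)$ with the hyperplane $\langle u,x\rangle=c$. Its size is $N:=|H|=6R=192k^2T$.

**Lines.** Choose $\theta\in\{\pm1\}^D$ and $x_0\in[S]^D$ uniformly and independently. Let $x_t=x_0+t\theta$ for $t\in[T]$. Then $\|x_t\|_\infty\le2S$, so $|\langle u,x_t\rangle|\le R/4$.

Call coordinate $j$ *free* for $(t,x)$ if $t<x_j\le S-t$. For fixed $t$, the coordinates are independent and have the following properties.

- Coordinate $j$ is free with probability $1-2t/S\ge1-1/(2k)$.
- If it is not free, then $x_{t,j}$ determines $\theta_j$.
- Given that it is free, $x_{t,j}$ is uniform on $(t,S-t]$ and $\theta_j$ is an independent uniform sign.

**Cells.** A pair $Q=(t,x)$ with $\Pr[x_t=x]>0$ is a *cell* if, in each block, $x$ lies on some hyperplane $(u,c)\in H$ whose normal $u$ is supported on free coordinates. Choose one such hyperplane in each block. Let $\tau(Q)$ be this triple, and let $U(Q)$ be the union of the three supports.

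Suppose the offsets are independent and uniform. If $j$ of the $P$ normals in a block have free support, then the block succeeds with probability $1-(1-1/P)^j\ge(1-1/e)j/P$. The mean of $j/P$ is at least $(1-1/(2k))^k\ge1/2$, and the blocks are independent. We may therefore fix offsets for which

$$\mathbb E\,\#\{t\in[T]:(t,x_t)\text{ is a cell}\}\ge T/40.\tag{3}$$

**Vertices.** There is a *terminal* for each $\theta\in\{\pm1\}^D$. Each cell $Q$ has *sites* $(Q,A)$ for $A\in[M]^3$, and each site has two *cell vertices* $(Q,A,\pm\eta)$. The pair formed by these two vertices is a *switch edge*.

The number of cell vertices is at most $n_0=2M^3T(S+2T)^D$, which is a multiple of $2^D$. We add further vertices, called *copies*, to reach $n=C_1k^5n_0$ vertices, where $C_1$ is a large integer constant. Thus $\log n=\Theta(m\log B)$. Fix a map $\pi$ from vertices to terminals that fixes each terminal and has fibers of equal size.

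**The walk.** The random line defines a walk from terminal $-\theta$ to terminal $\theta$. It visits the cells $(t,x_t)$ in order of $t$.

In a cell $Q$ with normals $u^1,u^2,u^3$, put $s_i=\mathrm{sgn}\langle u^i,\theta\rangle$. This is nonzero because $k$ is odd. The cube $[M]^3$ splits into $M'=M^3-(M-1)^3\in[M^2,3M^2]$ maximal progressions with step $s$. The walk follows a uniformly random one. It enters each site at $(Q,A,-\chi(s)\eta)$ and leaves it at $(Q,A,\chi(s)\eta)$.

Each site of a visited cell is thus visited with probability $1/M'$, whatever $\theta$ is. By (3), the expected number $\ell$ of switch edges on the walk is at least $TM/120$.

**Weights.** Let $q_e$ be the probability that the pair $e$ is a step of the walk. We choose edge weights so that $\mathrm{cost}(d)=\sum w_{ij}d(i,j)$ is the sum of

$$\begin{aligned}
\mathrm{cost}_1(d)&=\sum_{e\text{ not a switch}}q_e\,d(e)+\Big(1-\frac\kappa2\Big)\sum_{e\text{ a switch}}q_e\,d(e),\\
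\mathrm{cost}_2(d)&=\sum_{j=1}^D\mathbb E_\theta\,d(\theta,\theta^{\oplus j}),\qquad\qquad \mathrm{cost}_3(d)=\frac8n\sum_i d(i,\pi(i)).
\end{aligned}$$

Here $\theta^{\oplus j}$ is $\theta$ with coordinate $j$ flipped. The graph is connected. With $\mathrm{avg}(d)=n^{-2}\sum_{i,j}d(i,j)$, we have $\mathrm{val}=2n^{-2}\,\mathrm{cost}/\mathrm{avg}$.

### 4.3 Feasible solutions gain almost nothing from the discount

**Lemma 3.** *Every Hilbertian metric $d$ satisfies $\mathrm{cost}(d)\ge4\big(1-\frac4{\kappa M}\big)\mathrm{avg}(d)$.*

*Proof.* Let $d(i,j)=\|v_i-v_j\|^2$ and $b_\theta=v_\theta-v_{-\theta}$. The triangle inequalities give

$$|\langle v_i-v_j,b_\theta\rangle|=\tfrac12\big|d(j,\theta)-d(i,\theta)+d(i,-\theta)-d(j,-\theta)\big|\le d(i,j).\tag{4}$$

For a cell $Q=(t,x)$, put

$$\chi_Q(\theta)=\prod_{i=1}^3\mathrm{sgn}\langle u^i,\theta\rangle,\qquad \phi_Q(\theta)=\pm\prod_{j\in U(Q)}\theta_j.$$

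Given $x_t=x$, the signs $\theta_j$ with $j\in U(Q)$ are independent and uniform. So we can choose the sign of $\phi_Q$ to make $\mathbb E[\chi_Q\phi_Q\mid x_t=x]=\kappa$. Let $\beta_Q=\mathbb E[\phi_Q(\theta)\,b_\theta\mid x_t=x]$.

For a switch edge $e$ of $Q$, let $z_e=v_{(Q,A,\eta)}-v_{(Q,A,-\eta)}$. The walk crosses $e$ with increment $\chi_Qz_e$. By (4) and the identity $|\chi_Q-\phi_Q|=1-\chi_Q\phi_Q$,

$$\langle\chi_Qz_e,b_\theta\rangle\le(1-\chi_Q\phi_Q)\,d(e)+\langle z_e,\phi_Qb_\theta\rangle.$$

Conditioned on the walk using $e$, the right side has mean

$$(1-\kappa)d(e)+\langle z_e,\beta_Q\rangle\le\Big(1-\frac\kappa2\Big)d(e)+\frac{\|\beta_Q\|^2}{2\kappa}.$$

The increments of the walk sum to $b_\theta$, and it uses at most $M$ switch edges per cell. Applying (4) to all other steps, we obtain

$$\mathbb E\|b_\theta\|^2\le\mathrm{cost}_1(d)+\frac M{2\kappa}\sum_{Q=(t,x)}\Pr[x_t=x]\,\|\beta_Q\|^2.\tag{5}$$

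Fix $t$, and condition on the set $J$ of free coordinates and on the entries of $x_t$ outside $J$. Then $b_\theta$ is a fixed function of the uniform signs $\theta_J$, which are independent of $x_t$. Up to sign, $\beta_Q$ is the Fourier coefficient of this function at $U(Q)$.

A prescribed support in one block can be chosen only if one of its $2^k$ normals satisfies $\langle u,x_t\rangle\equiv c_u\pmod P$. Each free coordinate is uniform on at least $P$ consecutive integers, so this has probability at most $2^k\cdot2/P=2/B$. By independence of the blocks, $U(Q)$ takes any prescribed value with probability at most $8/B^3$.

By Parseval's identity, the last term of (5) is therefore at most

$$\frac{4TM}{\kappa B^3}\,\mathbb E\|b_\theta\|^2\le\frac4{\kappa M}\,\mathbb E\|b_\theta\|^2,$$

where we used $TM^2=2^kBM^3\le B^3$.

Now expand $\theta\mapsto v_\theta$ in characters. Let $V_o$ be its Fourier weight on sets of odd size, and $V_e$ its weight on nonempty sets of even size. Then

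$$\mathbb E\|b_\theta\|^2=4V_o,\qquad \mathrm{cost}_2(d)=4\sum_U|U|\,\|\hat v(U)\|^2\ge4V_o+8V_e.$$

For independent terminals $\theta,\theta'$ we have $\mathbb E\,d(\theta,\theta')=2(V_o+V_e)$. Hence

$$\mathrm{cost}_1(d)+\mathrm{cost}_2(d)\ge4\Big(1-\frac4{\kappa M}\Big)\mathbb E\,d(\theta,\theta').$$

Finally, the triangle inequality gives $4\,\mathrm{avg}(d)\le4\,\mathbb E\,d(\theta,\theta')+\mathrm{cost}_3(d)$. □

### 4.4 A metric that gains from the discount

A *point* is either a terminal or a *cell point* $p=(Q,A,a_p)$ with $a_p\in\{-\eta,0,\eta\}$. Points with $a_p=0$ are needed only in Section 4.6. Each cell is a *class* of points, and so is each terminal.

We attach a vector $\mu_p\in[-1,1]^H$ to every point.

- For a terminal, $\mu_\theta(u,c)=\mathrm{sgn}\langle u,\theta\rangle$. We also put $a_\theta=0$.
- For $p=(Q,A,a_p)$ with $Q=(t,x)$, the restriction of $\mu_p$ to $\tau(Q)$ is $rA\in(0,\frac14]^3$. We call these three entries *fractional*. Elsewhere, $\mu_p(u,c)$ is $1$ if $\langle u,x\rangle\ge c$ and $-1$ otherwise.

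For $p$ in cell $Q$ and $q$ in another class, let $\chi_p(q)=\chi(\mu_q|_{\tau(Q)})$. This number depends only on the two classes. We set $\chi_p(q)=0$ if $p$ is a terminal or if $p$ and $q$ share a class. The *correction* is

$$\Gamma(p,q)=ra_p\chi_p(q)+ra_q\chi_q(p).$$

Define

$$\rho(p,q)=\begin{cases} r\lambda(p,q)&\text{if $p,q$ lie in the same cell},\\[2pt] (1-\frac1M)\frac ND\|p-q\|_1&\text{if $p,q$ are both terminals},\\[2pt] N-\langle\mu_p,\mu_q\rangle-\Gamma(p,q)&\text{otherwise.}\end{cases}$$

In the third case $\rho\ge2$, since each fractional entry contributes at least $3/4$ to $N-\langle\mu_p,\mu_q\rangle$. All distances between distinct points lie in $[r\eta,3N]$, and distances between classes are at least $1$. For cell points,

$$\|\mu_p-\mu_q\|_1\le2\rho(p,q).\tag{6}$$

Within a cell this follows from Lemma 2(a). Across cells it follows from $|y-y'|\le1-yy'$ for $y,y'\in[-1,1]$.

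We need three more estimates. For a point $p$ of the cell $(t,x)$, averaging over the $2R/P$ hyperplanes with normal $u$ gives

$$\mathbb E_c\,\mu_p(u,c)=\frac{\langle u,x\rangle}R+e_p(u),\qquad|e_p(u)|\le\frac{2P}R=\frac1{16k^2M}.\tag{7}$$

By symmetry, $\mathbb E_u[u_j\,\mathrm{sgn}\langle u,\theta\rangle]=\alpha\theta_j/D$. Put $y_p=\alpha x/R\in[-\frac14,\frac14]^D$. Then

$$\frac{\langle\mu_\theta,\mu_p\rangle}N=\frac{\langle\theta,y_p\rangle}D+\mathbb E_u[\mu_\theta(u)\,e_p(u)].\tag{8}$$

Since each coordinate lies in a $k/D$ fraction of the supports,

$$\|\mu_\theta-\mu_{\theta'}\|_1\le k\,\frac ND\,\|\theta-\theta'\|_1.\tag{9}$$

**Lemma 4.** *$\rho$ is a metric.*

*Proof.* Triples inside one cell, and triples of terminals, are immediate. Three cases remain.

*Two points $p,p'$ of a cell $Q$, and a point $q$ outside it.* We have $\rho(p,p')\le1\le\rho(p,q)$. With $s=\mu_q|_{\tau(Q)}$ and the notation of Lemma 2,

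$$|\rho(p,q)-\rho(p',q)|=r\,|\langle s,z\rangle+\chi(s)\sigma|.$$

If $s\in\{\pm1\}^3$, Lemma 2(a) bounds this by $r\lambda(p,p')$. Otherwise $\chi(s)=0$ and $\|s\|\le\sqrt{2+1/16}<3/2$, so Lemma 2(a) gives the same bound.

*Three different classes, at most one of them a terminal.* The quantity $\rho(p,q)+\rho(q,p')-\rho(p,p')$ equals

$$\sum_{h\in H}\big(1-\mu_p\mu_q-\mu_q\mu_{p'}+\mu_p\mu_{p'}\big)(h)\tag{10}$$

minus

$$ra_p\big(\chi_p(q)-\chi_p(p')\big)+ra_{p'}\big(\chi_{p'}(q)-\chi_{p'}(p)\big)+ra_q\big(\chi_q(p)+\chi_q(p')\big).\tag{11}$$

Each term of (10) is nonnegative, because it is multilinear and nonnegative on $\{\pm1\}^3$. Expression (11) is at most $6r\eta<7/16$. So we may assume that every term of (10) is below $7/16$.

A term with two or more fractional entries is at least $1-\frac14-\frac14-\frac1{16}=\frac7{16}$, so no such term occurs. A term with exactly one fractional entry is either $0$ or at least $3/2$, so it must be $0$. This forces $\mu_q=\mu_{p'}$ where $\mu_p$ is fractional, $\mu_q=\mu_p$ where $\mu_{p'}$ is fractional, and $\mu_p=-\mu_{p'}$ where $\mu_q$ is fractional. As $\chi$ is odd, (11) vanishes.

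*Two distinct terminals and a cell point $p$.* By (7)–(9) and $N\ge D$,

$$|\rho(p,\theta)-\rho(p,\theta')|\le\Big(\frac14+\frac1{16}\Big)\frac ND\|\theta-\theta'\|_1+2r\eta\le\rho(\theta,\theta').$$

Also $\|\theta-y_p\|_1=D-\langle\theta,y_p\rangle\ge3D/4$. So (7) and (8) give

$$\rho(\theta,p)\ge\Big(1-\frac1M\Big)\frac ND\|\theta-y_p\|_1\ge\frac N2.\tag{12}$$

The first inequality in (12) implies $\rho(\theta,\theta')\le\rho(\theta,p)+\rho(p,\theta')$. □

We regard any distance on points as a distance on vertices by placing each copy $i$ at the terminal $\pi(i)$.

**Lemma 5.** *There is a constant $c_1>0$ such that $\mathrm{cost}(\rho)\le4(1-c_1k^{-5})\,\mathrm{avg}(\rho)$, provided $C_1$ and $C$ are large enough.*

*Proof.* Fix a walk and define

$$f(p)=\langle\mu_\theta,\mu_p\rangle+ra_p\chi_p(\theta).$$

Then $f(\pm\theta)=\pm N$.

Consider a step from $p$ to $q$ between classes that are not both terminals. Each $\langle u,x_t\rangle$ is strictly monotone in $t$, with direction $\mathrm{sgn}\langle u,\theta\rangle$. Therefore every $h\in H$ has $\mu_p(h)=-\mu_\theta(h)$ or $\mu_q(h)=\mu_\theta(h)$. It follows that

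$$N-\langle\mu_p,\mu_q\rangle=\langle\mu_\theta,\mu_q-\mu_p\rangle,\qquad\chi_p(q)=\chi_p(\theta),\qquad\chi_q(p)=-\chi_q(\theta).$$

Hence $\rho(p,q)=f(q)-f(p)$. If the walk meets no cell, its only step has length at most $2N$. For a step inside a cell, Lemma 2(b) gives $\rho(p,q)\le f(q)-f(p)+C_0r\eta^2$.

At least half of the steps inside cells are switch edges, and each switch edge has length at least $2r\eta$. Using $\eta=c_0\kappa$ and $\ell r\ge T/480$, we get

$$\mathrm{cost}_1(\rho)\le2N+\ell r\,(2C_0\eta^2-\kappa\eta)\le2N-\tfrac12c_0\kappa^2\ell r\le2N-\Omega(k^{-5}N).$$

Next, $\mathrm{cost}_2(\rho)\le2N$. Only cell vertices have $\rho(i,\pi(i))\ne0$, so

$$\mathrm{cost}_3(\rho)\le\frac{24N}{C_1k^5},\qquad \mathrm{avg}(\rho)\ge\Big(1-\frac1M\Big)N-\frac{6N}{C_1k^5}.$$

The lemma follows, since $M\ge\frac12\sqrt C\,k^{14}$. □

### 4.5 A Hilbertian approximation

**Lemma 6.** *There is a Hilbertian distance $d_0=\rho+\Gamma+\mathcal E$ on the points such that, for some $\zeta=O(k^2/\sqrt M)$,*

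$$|\mathcal E(p,o)-\mathcal E(q,o)|\le\zeta\,\rho(p,q)\qquad\text{for all points }p,q,o.\tag{13}$$

*Proof.* Let $\Pi_1$ be the orthogonal projection of $\mathbb R^H$ onto the span of the functions $(u,c)\mapsto u_j$. These functions are orthogonal, with $\mathbb E\,u_j^2=\mathbb E|u_j|=k/D$. Consequently $\|\Pi_1g\|_\infty\le k\|g\|_\infty$ for every $g$.

Let $\Pi$ be the orthogonal projection onto the functions that depend only on $u$ and are orthogonal to that span. Then

$$\mu_\theta=\Pi_1\mu_\theta+\Pi\mu_\theta,\qquad \Pi_1\mu_\theta=\frac\alpha k\langle u,\theta\rangle,\qquad\|\Pi\mu_\theta\|_\infty\le2k.$$

For a cell point, (7) gives $\Pi\mu_p=e_p-\Pi_1e_p$, so $\|\Pi\mu_p\|_\infty\le1/M$.

For each cell, take vectors $g_p$ whose Gram matrix is the one in Lemma 2(c). Use orthogonal spaces for different cells. Define

$$\begin{aligned}
v_p&=\big(\mu_p,\ M^{1/4}\Pi\mu_p,\ g_p,\ 0\big),\\
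v_\theta&=\Big(\Pi_1\mu_\theta,\ M^{-1/4}\Pi\mu_\theta,\ 0,\ \sqrt{(1-\alpha^2/k)N/D}\ \theta\Big),
\end{aligned}$$

and let $d_0$ be half the squared distance.

We have $\|\mu_p\|^2+\|g_p\|^2=N$ and $\langle v_p,v_\theta\rangle=\langle\mu_p,\mu_\theta\rangle$. Within a cell, $\langle\mu_p,\mu_q\rangle+\langle g_p,g_q\rangle=N-r\lambda(p,q)$. For two terminals, the first and last components together contribute $\frac ND\langle\theta,\theta'\rangle$ to the inner product. Hence $\mathcal E=d_0-\rho-\Gamma$ is given, for cell points $p,q$, by

$$\begin{aligned}
\mathcal E(p,q)&=\frac{\sqrt M}2\|\Pi(\mu_p-\mu_q)\|^2,\\
\mathcal E(p,\theta)&=\frac{\sqrt M}2\|\Pi\mu_p\|^2+\frac{(1-\alpha^2/k)N}{2\sqrt M},\\
\mathcal E(\theta,\theta')&=\frac{\|\Pi(\mu_\theta-\mu_{\theta'})\|^2}{2\sqrt M}+\frac N{DM}\|\theta-\theta'\|_1.
\end{aligned}$$

To verify (13), use the bound $\big|\|\Pi g\|^2-\|\Pi g'\|^2\big|\le\|g-g'\|_1\,\|\Pi(g+g')\|_\infty$.

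- If $p,q$ are cell points, the left side of (13) is at most $2\|\mu_p-\mu_q\|_1/\sqrt M$. Now apply (6).
- If $p,q$ are terminals, the left side is zero when $o$ is a cell point. When $o$ is a terminal, it is $O(k^2/\sqrt M)\,\rho(p,q)$ by (9).
- If exactly one of $p,q$ is a terminal, then $\rho(p,q)\ge N/2$ by (12), while every value of $\mathcal E$ is $O(N/\sqrt M)$. □

*Proof of Theorem 1(i).* Taking $o=q$ in (13) gives $|\mathcal E|\le\zeta\rho$. Also $|\Gamma|\le\rho/M$. Thus

$$d_0=\big(1\pm O(k^2B^{-1/4})\big)\rho.$$

So $d_0$ is admissible for $\nu_\delta$, with a multiple of $\rho$ as the metric. Since $B\ge Ck^{28}$, both this error and the error $4/(\kappa M)$ in Lemma 3 are small multiples of $c_1k^{-5}$ when $C$ is large. Lemmas 3 and 5 give $\nu_\delta\le(1-\Omega(k^{-5}))\nu^*$.

Finally, replace the graph by a spectral sparsifier whose error is a small multiple of $k^{-5}$. It has $O(k^{10}n)$ edges. It preserves the value of every Hilbertian distance up to that error, and so it preserves $\nu^*$, $\nu_\delta$ and every $\nu_{\mathcal P}$ in the same sense. □

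### 4.6 Exactness on a sparse set of pairs

*Proof of Theorem 1(ii).* By the last paragraph, we may work with the graph before sparsification. We have $m=4k$, so $M\ge2^k$. Also $(1+2T/S)^D\le e^6$, so $n=O(k^5M^3TS^D)$. Let $|\mathcal P|\le nM^{1/8}$.

Call a site *heavy* if more than $M^{1/4}$ pairs of $\mathcal P$ meet its two vertices. There are at most $2nM^{-1/8}$ heavy sites. Place both vertices of each heavy site $(Q,A)$ at the point $(Q,A,0)$, and place all other vertices as before.

The walk visits any given site with probability at most $S^{-D}M^{-2}$. So it visits $O(k^5M^{-1/8}TM)$ heavy sites in expectation. Each such visit changes the $\rho$-lengths of its steps by $O(r)$ in total. The increase in $\mathrm{cost}_1(\rho)$ is therefore

$$O(k^5M^{-1/8}T)=o(k^{-5}N).$$

The other estimates in Lemma 5 do not depend on where the cell vertices are placed. For large $k$, that lemma therefore holds for the new placement with $c_1/2$ in place of $c_1$.

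We now cancel $\Gamma$ on $\mathcal P$. Write $[p]$ for the class of $p$. For a point $p$ at a site that is not heavy, let $\mathcal N(p)$ consist of the classes other than $[p]$ that contain a $\mathcal P$-partner of $p$. For all other points let $\mathcal N(p)=\emptyset$. Take orthonormal vectors $\mathbf e_Z$ indexed by the classes, and define

$$o_p=ra_pM^{1/8}\sum_{Z\in\mathcal N(p)}\chi_p(Z)\,\mathbf e_Z,\qquad v'_p=M^{-1/8}\mathbf e_{[p]}+o_p.$$

Then $\|o_p\|^2\le r^2\eta^2\sqrt M$. The distance $d_1(p,q)=d_0(p,q)+\frac12\|v'_p-v'_q\|^2$ is Hilbertian.

On a pair of $\mathcal P$, the cross terms of $\frac12\|v'_p-v'_q\|^2$ equal $-\Gamma(p,q)$, because terminals and heavy sites have $a_p=0$. Hence $d_1$ agrees on $\mathcal P$ with

$$\rho'(p,q)=\Big(\rho(p,q)+M^{-1/4}\,\mathbf 1_{[p]\ne[q]}\Big)+\mathcal E(p,q)+\tfrac12\|o_p-o_q\|^2.$$

The term in parentheses is a metric. The last term is at most $r\eta/\sqrt M$, whereas distinct points have $\rho\ge r\eta$. Together with (13), this shows that $\rho'$ satisfies (2) with parameter $O(\zeta)$.

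By Lemma 1, $(\rho')^\gamma$ is a metric for some $\gamma=1-O(\zeta)$. The distance $d_1^\gamma$ is Hilbertian and agrees with this metric on $\mathcal P$. It is therefore admissible for $\nu_{\mathcal P}$.

On all pairs, $d_1=(1\pm O(k^2M^{-1/4}))\rho$. The nonzero values of $d_1$ lie between $2^{-O(k)}$ and $2^{O(k)}$, so

$$d_1^\gamma=\big(1\pm O(k^3M^{-1/4})\big)\rho.$$

This error is $o(k^{-5})$. Lemmas 3 and 5 now give $\nu_{\mathcal P}\le(1-\Omega(k^{-5}))\nu^*$. □

## A Proof of Lemma 2

On the unit sphere of $\mathbb R^3$ let $F(e)=3\sqrt3\,e_1e_2e_3$. This function is odd and Lipschitz. It has $\max|F|=1$, and $F(s/\sqrt3)=\chi(s)$ for $s\in\{\pm1\}^3$.

**A reference metric.** Define

$$\lambda_*(p,q)=\max_{\|e\|=1}\big\{\sqrt3\,\langle e,z\rangle+\sigma F(e)\big\}.$$

This is a seminorm of $(z,\sigma)$, so it is a metric. For $z=0$ it equals $|\sigma|$. For $z\ne0$, put $\hat z=z/\|z\|$. The expression being maximized is at most

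$$\sqrt3\|z\|+\sigma F(\hat z)-\tfrac{\sqrt3}2\|z\|\,\|e-\hat z\|^2+O(\eta)\|e-\hat z\|.$$

Since $\|z\|\ge1$, we get

$$\sqrt3\|z\|+\sigma F(\hat z)\le\lambda_*(p,q)\le\sqrt3\|z\|+\sigma F(\hat z)+O(\eta^2).\tag{14}$$

**A smoothed kernel.** Let $g$ be uniform on the sphere. Let $\xi,\xi'$ be independent and uniform on $[-h/2,h/2]$, where $h=1024\eta$. Put

$$t_p=2\sqrt3\,\langle g,A\rangle-8aF(g),\qquad\psi(t)=\mathbb E|t+\xi-\xi'|=|t|+\frac{(h-|t|)_+^3}{3h^2},$$

and define $\lambda_1(p,q)=\mathbb E_g\,\psi(t_q-t_p)$.

For a unit vector $e$, the variable $\langle g,e\rangle$ is uniform on $[-1,1]$. As $F$ is a spherical harmonic of degree three, the Funk–Hecke formula gives

$$\mathbb E\big[F(g)\,\mathrm{sgn}\langle g,e\rangle\big]=F(e)\int_0^1\frac{5t^3-3t}2\,dt=-\frac{F(e)}8.$$

Suppose $z\ne0$, and let $Y=2\sqrt3\langle g,z\rangle$. Then

$$\psi(t_q-t_p)=|Y|-8\sigma F(g)\,\mathrm{sgn}\,Y$$

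unless $|Y|\le h+16\eta$. That event has probability $O(\eta)$, and on it the two sides differ by $O(\eta)$. Therefore

$$\lambda_1(p,q)=\sqrt3\|z\|+\sigma F(\hat z)+O(\eta^2)\qquad(z\ne0).\tag{15}$$

**The metric.** Let $\lambda_0=\lambda_1$ when $z\ne0$, and $\lambda_0=|\sigma|$ when $z=0$. By (14) and (15), $|\lambda_0-\lambda_*|\le C'\eta^2$ for a constant $C'$. Set

$$\lambda(p,q)=\lambda_0(p,q)+3C'\eta^2\,\mathbf 1_{p\ne q}.$$

For distinct points, $\lambda-\lambda_*\in[2C'\eta^2,4C'\eta^2]$. Hence $\lambda$ is a metric. For small $\eta_0$, parts (a) and (b) follow from (14) and from the choices $e=\pm s/\sqrt3$ in the definition of $\lambda_*$.

**Positive semidefiniteness.** The kernel $2-|t-t'|-tt'/2$ is positive semidefinite on $[-2,2]$, since it is twice the covariance of a Brownian bridge. For small $\eta_0$ we have $|r(t_p+\xi)|\le r(6M+520\eta)\le2$.

Evaluate this kernel at $r(t_p+\xi)$ and $r(t_q+\xi')$, and average over $\xi$, $\xi'$ and $g$. The result is again positive semidefinite. Since $\mathbb E[t_pt_q]=4\langle A,A'\rangle+64aa'\,\mathbb EF^2$, we obtain

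$$\big[\,2-r\lambda_1(p,q)-2r^2\langle A,A'\rangle-32r^2aa'\,\mathbb EF^2\,\big]_{p,q}\succeq\mathbf 0.$$

Adding Gram matrices gives

$$\big[\,2-r\lambda_1(p,q)-r^2\langle A,A'\rangle\,\big]_{p,q}\succeq\mathbf 0.\tag{16}$$

The matrix $\lambda_1-\lambda_0$ is block diagonal, with one $3\times3$ block for each $A$. Since $0\le\psi(t)-h/3\le t^2/h$, each block equals

$$\Big(\frac h3-2\eta\Big)\mathbf 1\mathbf 1^\top+\eta\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}$$

plus a symmetric matrix with zero diagonal and entries in $[0,\eta/4]$. The displayed matrix has least eigenvalue at least $(2-\sqrt2)\eta>\eta/2$, and the perturbation has norm at most $\eta/2$. So $\lambda_1-\lambda_0\succeq\mathbf 0$.

The matrix with entries $1-3C'r\eta^2\,\mathbf 1_{p\ne q}$ is also positive semidefinite for small $\eta_0$. Adding it and $r(\lambda_1-\lambda_0)$ to (16) proves (c). □
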